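# CONVERGENCE RATES AND FEASIBLE SHIFTS FOR MOREAU–YOSIDA PATH-FOLLOWING UNDER A RESOLVENT CONDITION ON THE STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates are derived for the Moreau–Yosida path of linear-quadratic, state constrained problems with distributed control. The state operator may be any linear maximal monotone operator whose resolvents leave the constraint set invariant up to a first order error. The primal-dual path is then shown to converge at the rate $\gamma^{-1/4}$, and the value functional at the rate $\gamma^{-1/2}$. The pointwise constraint violation is $O(\gamma^{-1/2})$ for parabolic and elliptic equations with bounded measurable coefficients in at most five space dimensions, given a desired state in $L^4$ and a compatible upper bound, such as a nonnegative constant. This estimate extends to locally supported controls and compatible control bounds. If the state bound is positive on the boundary, it provides shifts which make the path feasible. The exponents cannot be increased, and for the Poisson equation in two or more dimensions not even with $C^\infty$ data.

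## 1. Introduction

Path-following methods for state constrained optimal control stop at a finite value of the path parameter, so their accuracy is limited by the regularization error. Estimating this error is difficult because the Lagrange multiplier is in general not a function. A typical problem is

$$\text{minimize } \tfrac12|y-y_d|_{L^2}^2+\tfrac\beta2|u|_{L^2}^2\quad\text{subject to } Ay=u,\quad y\le\psi \text{ in }\omega, \tag{1.1}$$

where $A$ is elliptic or parabolic in $n$ space dimensions. In the Moreau–Yosida approach [9, 11] the inequality is removed and

$$\frac1{2\gamma}\big|(\bar\lambda+\gamma(y-\psi))^+\big|_{L^2}^2 \tag{1.2}$$

is added to the objective. Hintermüller and Kunisch [9, Propositions 2.1 and 2.3] proved, in an abstract framework, that the resulting primal-dual path is Lipschitz continuous and converges as $\gamma\to\infty$. They give no rate. They also construct shifts $\bar\lambda$ leading to feasible solutions, but only for control constraints.

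Error estimates for elliptic problems followed in [8]. The strongest general ones known to us are due to Hintermüller, Schiela, and Wollner [10]. Under a Slater condition, they combine an $L^1$ bound for the multipliers with a uniform $C^\alpha$ bound, $\alpha\le2$, for $y_\gamma-\psi$. The maximal violation is then $O(\gamma^{-\alpha/(\alpha+d)})$, where $d=\dim\omega$, and the control error is of the order of its square root. For the Poisson equation, the standard a priori regularity gives every violation exponent below $1/2$ if $n=2$, and every exponent below $1/4$ if $n=3$. Even $\alpha=2$ would give only $2/(2+d)$. A related bound with exponent $1/(2+n)$ appears in [12].

The parabolic case, which is the first application in [9], is less well understood. Convergence is studied in [13], and $L^2$ estimates of the violation for fractional diffusion are given in [1]. Regularity is harder to obtain here. For instance, [5] records the boundedness of the adjoint state as an open question.

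In this paper we replace smoothness of the states by a condition linking the constraint to the resolvents $(I+\varepsilon A)^{-1}$. It involves an order $\theta\in(0,1]$. The case $\theta=1$ includes nonnegative constant bounds in (1.1) and, for smooth coefficients, all smooth bounds which are positive on the boundary. We obtain the following results:

- For unconstrained distributed controls, every linear maximal monotone $A$, and every closed convex constraint set satisfying the condition, the primal-dual error and the remaining length of the path are $O(\gamma^{-\theta/4})$. The error in the value is $O(\gamma^{-\theta/2})$ (Theorem 2.1).
- For second order parabolic and elliptic operators, $n\le5$, and $y_d\in L^4$, a pointwise form of the condition gives the violation bound $O(\gamma^{-\theta/2})$. Local controls and control bounds are allowed if they are compatible with $\psi$ (Theorem 4.1).
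- If the pointwise condition holds with a positive margin, a constant shift of order $\gamma^{1-\theta/2}$ makes the states feasible for large $\gamma$, without loss of rate (Corollary 4.1).
- For $\theta=1$ the exponents are optimal for the heat equation, and for the Poisson equation with $n\ge2$ even if $\psi=0$ and $y_d\in C^\infty$ (Theorem 5.1).

For the three-dimensional Poisson equation with a smooth bound that is positive on the boundary, this doubles the exponents obtained from [10]. The estimate of [10] does not need our structural conditions, and it remains better whenever it applies with $\alpha+d<4$ and $\alpha\ge2\theta$. We do not claim optimality for $\theta<1$.

Testing a variational inequality with a resolvent that preserves the constraint set is an idea of Brezis and Stampacchia [4]. Proposition 2.1 uses it to obtain an abstract counterpart of the elliptic regularity results of Frehse [7] and of Casas, Mateos, and Vexler [6]. The pointwise theory relies on Aronson's Gaussian bounds [2]. Its main step, Proposition 4.1, compares the resolvents of $A$ and $A^*$ near a maximum of the violation.

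Section 2 contains the Hilbert space theory, and section 3 verifies its hypothesis for several problem classes. Pointwise estimates and feasibility are treated in section 4. Section 5 gives the lower bounds and their consequence for models of the value functional.

## 2. Problem setting and rates along the path

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $A:D(A)\subset H\to H$ be linear and maximal monotone, i.e., $(Av,v)\ge0$ on $D(A)$ and $I+A$ is onto. Then $A$ is closed and densely defined, and the resolvents

$$R_\varepsilon=(I+\varepsilon A)^{-1},\qquad \varepsilon>0,$$

are contractions which converge strongly to $I$ as $\varepsilon\to0$; see [3, Chapter 7]. Monotonicity gives $|(I-\varepsilon A)v|\le|(I+\varepsilon A)v|$. Hence $I-2R_\varepsilon$ and its adjoint are contractions, which means that

$$|v-R_\varepsilon^*v|^2\le(v-R_\varepsilon^*v,v)\quad\text{for all }v\in H. \tag{2.1}$$

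Fix $\beta>0$, $y_d\in H$, and a nonempty closed convex set $K\subset H$. We equip $X_1=D(A)$ with the Hilbert norm $|v|_{X_1}^2=|v|^2+\beta|Av|^2$ and consider

$$\text{minimize } J(y)=\tfrac12|y-y_d|^2+\tfrac\beta2|Ay|^2\ \text{ over } y\in X_1\cap K. \tag{P}$$

**ASSUMPTION 2.1.** *There are $\theta\in(0,1]$ and $M_0\ge0$ such that for every $\varepsilon\in(0,1]$ one can find $e_\varepsilon\in X_1$ and $s_\varepsilon\ge0$ with*

$$R_\varepsilon K+e_\varepsilon\subset(1+s_\varepsilon)K,\qquad |e_\varepsilon|_{X_1}+s_\varepsilon\le M_0\varepsilon^\theta .$$

In particular $X_1\cap K\neq\emptyset$, and (P) has a unique solution $y^*$. The control is $u^*=Ay^*$, the adjoint state is $p^*=\beta u^*$, and the multiplier is $\lambda^*=-J'(y^*)\in X_1^*$. Thus

$$\langle\lambda^*,v\rangle=(y_d-y^*,v)-\beta(u^*,Av)\quad\text{for } v\in X_1, \tag{2.2}$$

$$\langle\lambda^*,v-y^*\rangle\le0\quad\text{for } v\in X_1\cap K. \tag{2.3}$$

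For a shift $\bar\lambda\in H$ the regularized problem is

$$\text{minimize } J(y)+\frac\gamma2\operatorname{dist}\big(y+\bar\lambda/\gamma,\,K\big)^2\ \text{ over } y\in X_1. \tag{P$_\gamma$}$$

For $K=\{y\le\psi\}$ the added term is (1.2). Let $y_\gamma$ be the solution and $V(\gamma)$ the optimal value. Let $k_\gamma$ be the projection of $y_\gamma+\bar\lambda/\gamma$ onto $K$, and set

$$\ell_\gamma=\gamma(y_\gamma-k_\gamma),\qquad\lambda_\gamma=\bar\lambda+\ell_\gamma,\qquad u_\gamma=Ay_\gamma,\qquad p_\gamma=\beta u_\gamma .$$

The characterization of the projection and the optimality condition $J'(y_\gamma)+\lambda_\gamma=0$ give

$$(\lambda_\gamma,k-k_\gamma)\le0\quad\text{for }k\in K, \tag{2.4}$$

$$\langle\lambda^*-\lambda_\gamma,v\rangle=(y_\gamma-y^*,v)_{X_1}\quad\text{for } v\in X_1. \tag{2.5}$$

We write $\pi_\gamma=(y_\gamma,u_\gamma,p_\gamma,\lambda_\gamma)\in Z=X_1\times H\times H\times X_1^*$, define $\pi^*$ analogously, and denote by $\mathcal C_r$ the curve $[r,\infty)\ni\gamma\mapsto\pi_\gamma$. Throughout, $C$ and $c$ are positive constants which may depend on the data, but not on $\gamma$ or $\varepsilon$.

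We first approximate $\lambda^*$ by the element $\lambda^\varepsilon\in H$ defined by $(\lambda^\varepsilon,v)=\langle\lambda^*,R_\varepsilon v\rangle$ for $v\in H$. Equivalently,

$$\langle\lambda^*,v\rangle=(\lambda^\varepsilon,v+\varepsilon Av)\quad\text{for } v\in X_1. \tag{2.6}$$

**PROPOSITION 2.1.** *Under Assumption 2.1, for all $\varepsilon\in(0,1]$ and $k\in K$,*

$$\varepsilon|\lambda^\varepsilon|\le C\varepsilon^{\theta/2},\qquad(\lambda^\varepsilon,k-y^*)\le C\varepsilon^\theta,$$

*with $C$ independent of $k$.*

*Proof.* Put $d_\varepsilon=u^*-R_\varepsilon^*u^*$. Since $\varepsilon AR_\varepsilon=I-R_\varepsilon$, equation (2.2) yields

$$\varepsilon\lambda^\varepsilon=\varepsilon R_\varepsilon^*(y_d-y^*)-\beta d_\varepsilon . \tag{2.7}$$

Inserting $v=(R_\varepsilon k+e_\varepsilon)/(1+s_\varepsilon)$ into (2.3) gives $(\lambda^\varepsilon,k)\le\langle\lambda^*,y^*\rangle+C\varepsilon^\theta$. By (2.6), (2.7), and (2.1),

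$$(\lambda^\varepsilon,k-y^*)\le\varepsilon(\lambda^\varepsilon,u^*)+C\varepsilon^\theta\le-\beta|d_\varepsilon|^2+C\varepsilon^\theta .$$

This proves the second estimate. The choice $k=y^*$ shows that $|d_\varepsilon|^2\le C\varepsilon^\theta$, and the first estimate follows from (2.7). □

**THEOREM 2.1.** *Let Assumption 2.1 hold and let $\bar\lambda\in H$ be fixed. Then for all $\gamma\ge1$*

$$|\pi_\gamma-\pi^*|_Z+\operatorname{length}_Z(\mathcal C_\gamma)\le C\gamma^{-\theta/4},\qquad|V(\gamma)-J(y^*)|\le C\gamma^{-\theta/2},$$

$$|\lambda_\gamma|+\gamma\operatorname{dist}(y_\gamma,K)\le C\gamma^{1/2-\theta/4}. \tag{2.8}$$

*Proof.* Set

$$\varepsilon=\gamma^{-1/2},\qquad e=y_\gamma-y^*=(k_\gamma-y^*)+\varepsilon^2\ell_\gamma,\qquad E^2=|e|_{X_1}^2+\varepsilon^2|\ell_\gamma|^2 .$$

By (2.6) and Proposition 2.1,

$$\langle\lambda^*,e\rangle=(\lambda^\varepsilon,k_\gamma-y^*)+\varepsilon(\lambda^\varepsilon,\varepsilon\ell_\gamma+Ae)\le C\varepsilon^\theta+C\varepsilon^{\theta/2}E. \tag{2.9}$$

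By (2.4),

$$(\lambda_\gamma,e)\ge\varepsilon^2(\lambda_\gamma,\ell_\gamma)\ge\varepsilon^2|\ell_\gamma|^2-\varepsilon|\bar\lambda|E .$$

Taking $v=e$ in (2.5), we obtain $E^2\le C\varepsilon^\theta+C\varepsilon^{\theta/2}E$, and therefore $E\le C\gamma^{-\theta/4}$. This implies (2.8). It also gives the bound on $|\pi_\gamma-\pi^*|_Z$, because $|\lambda_\gamma-\lambda^*|_{X_1^*}=|e|_{X_1}$.

Convexity of $J$ and comparison with $y^*$ in (P$_\gamma$) yield

$$J(y^*)-\langle\lambda^*,e\rangle\le J(y_\gamma)\le V(\gamma)\le J(y^*)+\frac{|\bar\lambda|^2}{2\gamma}.$$

The estimate for $V$ now follows from (2.9).

Finally let $1\le a<b$. From (2.4) we have $(\ell_a-\ell_b,k_a-k_b)\ge0$. Consequently

$$
\begin{aligned}
|y_a-y_b|_{X_1}^2&=-(\ell_a-\ell_b,y_a-y_b)\le-\Big(\ell_a-\ell_b,\frac{\ell_a}a-\frac{\ell_b}b\Big)\\
&\le-\frac1b|\ell_a-\ell_b|^2+\frac{b-a}{ab}|\ell_a-\ell_b||\ell_a|\le\frac{(b-a)^2}{4a^2b}|\ell_a|^2 .
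\end{aligned}
$$

Since $|\ell_a|\le Ca^{1/2-\theta/4}$ and $|\lambda_a-\lambda_b|_{X_1^*}=|y_a-y_b|_{X_1}$, it follows that

$$|\pi_a-\pi_b|_Z\le Ca^{-1-\theta/4}(b-a).$$

Hence the length of $\mathcal C_\gamma$ is at most $C\int_\gamma^\infty a^{-1-\theta/4}\,da$. □

*Remark* 2.1. The objective of (P$_\gamma$) is strongly convex on $X_1$ with modulus one. The rate $\gamma^{-\theta/4}$ in $X_1$ therefore persists for inexact solutions at which its derivative has $X_1^*$-norm $O(\gamma^{-\theta/4})$.

## 3. Examples

We now verify Assumption 2.1 for several classes of problems.

### 3.1. Evolution equations with an invariant set

Let $S(t)$ be a strongly continuous contraction semigroup on a Hilbert space $H_0$. Let $K_0\ni0$ be closed and convex with $S(t)K_0\subset K_0$. In $H=L^2(0,T;H_0)$ consider

$$y(t)=\int_0^tS(s)u(t-s)\,ds,\qquad K=\{y:y(t)\in K_0\text{ a.e.}\}.$$

The state equation is $Ay=u$, where $-A$ generates the contraction semigroup $(\mathcal T(s)f)(t)=S(s)f(t-s)$, with $f$ extended by zero. Since $\mathcal T(s)K\subset K$ and $R_\varepsilon=\varepsilon^{-1}\int_0^\infty e^{-s/\varepsilon}\mathcal T(s)\,ds$, we have $R_\varepsilon K\subset K$. Thus $\theta=1$.

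This covers, in every dimension, the heat equation and fractional diffusion with constant bounds $\psi_a\le y\le\psi_b$, where $\psi_a\le0\le\psi_b$. No smoothing by $S(t)$ is needed.

### 3.2. Pointwise bounds

Let $H=L^2(\omega)$ with $\omega$ bounded, and let $K=\{y\le\psi\}$ with $\psi\in L^2(\omega)$. Suppose that $R_\varepsilon$ preserves order and $R_\varepsilon1\le1$.

If $\psi\in X_1$, as in [9], and $A\psi\ge h$ for some $h\in X_1$, then $R_\varepsilon\psi+\varepsilon R_\varepsilon h\le\psi$. Assumption 2.1 holds with $e_\varepsilon=\varepsilon R_\varepsilon h$, $s_\varepsilon=0$, and $\theta=1$.

Alternatively, suppose that for some $\sigma,M\ge0$

$$R_\varepsilon(\psi-\sigma)\le\psi-\sigma+M\varepsilon^\theta\quad\text{for all }\varepsilon\in(0,1]. \tag{3.1}$$

Since $R_\varepsilon1\le1$, this inequality remains true if $\sigma$ is replaced by any $s\in[0,\sigma]$. If $\sigma>0$, then $\hat y=R_{\varepsilon_0}(\psi-\sigma)\in X_1$ satisfies, for small $\varepsilon_0$,

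$$\hat y\le\psi-\sigma/2. \tag{3.2}$$

With $s_\varepsilon=2M\varepsilon^\theta/\sigma$ and $e_\varepsilon=s_\varepsilon\hat y$ we get $R_\varepsilon k+e_\varepsilon\le(1+s_\varepsilon)\psi$ for all $k\le\psi$. Hence (3.1) with $\sigma>0$ implies Assumption 2.1.

### 3.3. Second order operators

Let $\Omega\subset\mathbb R^n$ be a bounded domain, and let $a$ be a bounded measurable, uniformly elliptic matrix field, not necessarily symmetric. We distinguish two cases.

- *Elliptic case:* $\omega=\Omega$ and $\mathcal Ay=-\operatorname{div}(a(x)\nabla y)$, with $y\in H_0^1(\Omega)$.
- *Parabolic case:* $\omega=(0,T)\times\Omega$ and $\mathcal Ay=y_t-\operatorname{div}(a(t,x)\nabla y)$, with $y\in L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ and $y(0)=0$.

The operator $A$ is the restriction of $\mathcal A$ to those $y$ for which $\mathcal Ay\in L^2(\omega)$. We denote by $\Sigma$ the boundary of $\omega$ in the first case and its parabolic boundary in the second.

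In both cases $A$ is maximal monotone and boundedly invertible. Poincaré's inequality gives $\|R_\varepsilon\|\le(1+c_P\varepsilon)^{-1}$ with $c_P>0$. By the weak maximum principle, $R_\varepsilon$, $A^{-1}$, and their adjoints preserve order, and $R_\varepsilon1\le1$.

Extend $a$ by the identity outside $\omega$. We use the following results of Aronson [2]. The fundamental solution $\Gamma$ of $\partial_t-\operatorname{div}(a\nabla\,\cdot)$ satisfies $\int\Gamma(t,x;t',x')\,dx'=1$ and, with $\tau=t-t'>0$,

$$N^{-1}\tau^{-n/2}e^{-N|x-x'|^2/\tau}\le\Gamma(t,x;t',x')\le N\tau^{-n/2}e^{-|x-x'|^2/(N\tau)}. \tag{3.3}$$

Here $N$ depends only on $n$ and the ellipticity bounds. Moreover, the Dirichlet Green function of $\Omega$ lies between $0$ and $\Gamma$.

In the parabolic and the elliptic case, respectively, set

$$\bar g_\varepsilon\big((t,x),(t',x')\big)=\frac{e^{-(t-t')/\varepsilon}}\varepsilon\,\Gamma(t,x;t',x')\,\chi_{\{t'<t\}},\qquad\bar g_\varepsilon(x,x')=\int_0^\infty\frac{e^{-t/\varepsilon}}\varepsilon\,\Gamma(t,x;0,x')\,dt .$$

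This is the kernel of the whole space resolvent $\bar R_\varepsilon$. The kernel $g_\varepsilon$ of $R_\varepsilon$, extended by zero outside $\omega\times\omega$, satisfies

$$0\le g_\varepsilon\le\bar g_\varepsilon,\qquad\int\bar g_\varepsilon(\xi,\eta)\,d\eta=1. \tag{3.4}$$

Now let $\psi\in C(\bar\omega)$ with $\psi\ge\sigma\ge0$ on $\Sigma$. There are two simple criteria for (3.1).

First, let $\psi\in H^1(\omega)$ and $\mathcal A\psi\ge-M\chi$ in the sense of distributions, where $\chi$ is a characteristic function. The comparison principle gives

$$R_\varepsilon(\psi-s)\le\psi-s+\varepsilon MR_\varepsilon\chi\quad\text{for }\varepsilon>0,\ s\in[0,\sigma]. \tag{3.5}$$

In particular (3.1) holds with $\theta=1$.

Second, let $\psi\in C^{0,\alpha}(\bar\omega)$ with $\alpha\in(0,1]$. Extend $\psi-\sigma$ to a bounded $\alpha$-Hölder function $\varphi$ on the whole space. By (3.3), $|\bar R_\varepsilon\varphi-\varphi|\le M'\varepsilon^{\alpha/2}$ pointwise for $\varepsilon\le1$. Hence $\bar R_\varepsilon\varphi+M'\varepsilon^{\alpha/2}$ is a continuous supersolution of $v+\varepsilon\mathcal Av=\varphi$ which is nonnegative on $\Sigma$. It therefore dominates $R_\varepsilon\varphi$, and (3.1) holds with $\theta=\alpha/2$ and $M=2M'$.

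## 4. Pointwise estimates and feasible shifts

We remain in the setting of section 3.3 with $K=\{y\le\psi\}$. We add the restriction $u=Ay\in U$ to (P) and (P$_\gamma$) and keep the notation $y^*$, $y_\gamma$, $V$.

**ASSUMPTION 4.1.** *We have $n\le5$, $y_d\in L^4(\omega)$, $\psi\in L^\infty(\omega)$, and one of the following holds for some $\sigma,M\ge0$.*

(a) *$U=L^2(\omega)$, condition (3.1) holds with some $\theta\in(0,1]$, and (P) has a feasible point.*

(b) *$U=\{u\in L^2(\omega):u_a\le u\le u_b\text{ in }\omega_c,\ u=0\text{ in }\omega\setminus\omega_c\}$. Here $\omega_c=\Omega_c$, respectively $(0,T)\times\Omega_c$, for a nonempty Lipschitz domain $\Omega_c\subset\Omega$, and $u_a,u_b$ are constants with*

$$-\infty\le u_a<-M,\qquad0\le u_b\le\infty .$$

*Further, $\psi\in H^1(\omega)\cap C(\bar\omega)$, $\psi\ge\sigma$ on $\Sigma$, and $\mathcal A\psi\ge-M\chi_{\omega_c}$. In this case we set $\theta=1$.*

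For a constant $\psi\ge0$, case (b) admits every Lipschitz control region and all bounds $u_a<0\le u_b$.

In either case there is $\hat y\in X_1$ with $A\hat y\in U$ which satisfies (3.2). In case (a) this follows from section 3.2, or from feasibility if $\sigma=0$. In case (b) the comparison principle allows $\hat y=-MA^{-1}\chi_{\omega_c}$.

The state at a point depends on the control through $R_\varepsilon$, whereas the control depends on the violation through $R_\varepsilon^*$. For parabolic equations these operators average in opposite time directions. The next result connects them.

**PROPOSITION 4.1.** *For every $\rho\in(0,1)$ there are $\kappa,c_1\in(0,1)$, depending only on $\rho$, $n$, and $N$, with the following property. Let $\varepsilon>0$, $0\le z\in L^\infty(\omega)$, and $\delta=|z|_{L^\infty}>0$, and suppose that $z\le R_\varepsilon z+\kappa\delta$. Then the set $S=\{R_\varepsilon^*z\ge c_1\delta\}\subset\omega$ satisfies*

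$$R_\varepsilon\chi_S\ge1-\rho\quad\text{a.e. on }\{z\ge(1-\kappa)\delta\}.$$

*Proof.* We may assume that $\delta=1$. We extend $z$ and $R_\varepsilon^*z$ by zero and drop the index $\varepsilon$. Let $h>0$ be small. For $\xi=(t,x)$ in the parabolic case put

$$Q_1=(t-2h\varepsilon,t-h\varepsilon)\times B_{\sqrt\varepsilon}(x),\qquad Q_2=(t-\varepsilon/h,t-3h\varepsilon)\times B_{\sqrt\varepsilon/h}(x).$$

For $\xi=x$ in the elliptic case put $Q_1=B_{\sqrt\varepsilon}(x)$ and $Q_2=B_{\sqrt\varepsilon/h}(x)\setminus B_{h\sqrt\varepsilon}(x)$. Let $q=\operatorname{meas}(Q_1)$.

The bounds (3.3) are invariant under translation and parabolic scaling. We can therefore fix first $h$ and then $b\in(0,1)$, both independent of $\xi$ and $\varepsilon$, such that for $\eta\in Q_1$ and $\zeta\in Q_2$

$$\int_{Q_2}\bar g(\xi,\cdot)\ge1-\frac\rho2,\qquad\bar g(\xi,\eta)\ge\frac bq,\qquad\bar g(\eta,\zeta)\ge\frac bq,\qquad\bar g(\xi,\zeta)\le\frac1{bq}. \tag{4.1}$$

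Set $c_1=b/2$ and $\kappa=\rho b^3/24$.

For almost every $\xi$ with $z(\xi)\ge1-\kappa$ we have

$$\int\big(\bar g(\xi,\eta)-g(\xi,\eta)z(\eta)\big)\,d\eta=1-Rz(\xi)\le2\kappa .$$

By (3.4) the integrand dominates both $\bar g-g$ and $\bar g\,(1-z)$. Hence

$$\int(\bar g-g)(\xi,\cdot)\le2\kappa,\qquad\int_{Q_1}(1-z)\le\frac{2\kappa q}b. \tag{4.2}$$

Since $R1\ge Rz\ge z-\kappa$ in $\omega$, and $z=0$ outside $\omega$, almost every $\eta$ satisfies

$$\int\big(\bar g(\eta,\zeta)-z(\eta)g(\eta,\zeta)\big)\,d\zeta\le1-z(\eta)\big(z(\eta)-\kappa\big)\le2\big(1-z(\eta)\big)+\kappa .$$

By (4.2), the nonnegative function

$$D(\zeta)=\int_{Q_1}\big(\bar g(\eta,\zeta)-z(\eta)g(\eta,\zeta)\big)\,d\eta$$

therefore has integral at most $5\kappa q/b$.

On $Q_2$ we have $R^*z\ge b-D$ by (4.1), so $D\ge b/2$ on $Q_2\setminus S$. Chebyshev's inequality gives $\operatorname{meas}(Q_2\setminus S)\le10\kappa q/b^2$. Using (4.1) and (4.2) once more, we conclude that

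$$R\chi_S(\xi)\ge\int_{Q_2\cap S}\bar g(\xi,\cdot)-2\kappa\ge1-\frac\rho2-\frac{10\kappa}{b^3}-2\kappa\ge1-\rho .\qquad\square$$

**THEOREM 4.1.** *Under Assumption 4.1 there is a constant $C_*$ such that, for all $\gamma\ge1$ and $s\in[0,\sigma/2]$, the solution of (P$_\gamma$) with the constant shift $\bar\lambda=\gamma s$ satisfies*

$$y_\gamma\le\psi-s+C_*\gamma^{-\theta/2}\quad\text{a.e. in }\omega .$$

*In particular, $|(y_\gamma-\psi)^+|_{L^\infty}\le C_*\gamma^{-\theta/2}$ for $\bar\lambda=0$.*

*Proof.* Write $\varepsilon=\gamma^{-1/2}$, $y=y_\gamma$, $u=Ay$, $w=y-\psi+s$, and $z=w^+$. All constants below are independent of $\gamma$ and $s$. With $P_U$ the projection onto $U$, the optimality condition is

$$u=P_U(p/\beta),\qquad p=(A^*)^{-1}(y_d-y-\gamma z).$$

By (3.2) the penalty vanishes at $\hat y$. Thus $J(y)\le J(\hat y)$ and $|u|\le C$.

Since $n\le5$, (3.3) shows that $\bar g_1$ is dominated by a convolution kernel in $L^{4/3}$. By Young's inequality, $R_1$ and $R_1^*$ are bounded from $L^2$ to $L^4$ and from $L^4$ to $L^\infty$. The identity $A^{-1}=R_1(I+A^{-1})$ and its analogue for $A^*$ transfer both properties to $A^{-1}$ and $(A^*)^{-1}$. Hence $(A^*)^{-1}(y_d-y)\le C_0$ for some $C_0>0$. Moreover,

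$$(A^*)^{-1}z=R_\varepsilon^*\big((A^*)^{-1}z+\varepsilon z\big)\ge\varepsilon R_\varepsilon^*z .$$

Together these give

$$p\le C_0-\varepsilon^{-1}R_\varepsilon^*z. \tag{4.3}$$

In particular $u\le C_0/\beta$. Thus $y$ is bounded above, and $\delta=|z|_{L^\infty}$ is finite. We may assume that $\delta>0$. Put $C_1=C_0/\beta+M$.

*Case* (a). Here $u=p/\beta$. From $y=R_\varepsilon y+\varepsilon R_\varepsilon u$, (3.1), and (4.3) we obtain

$$w\le R_\varepsilon w+C_1\varepsilon^\theta-\beta^{-1}R_\varepsilon R_\varepsilon^*z. \tag{4.4}$$

Take $\kappa$ and $c_1$ from Proposition 4.1 with $\rho=1/2$. If $\kappa\delta\le C_1\varepsilon^\theta$, we are done. Otherwise (4.4) implies $z\le R_\varepsilon z+\kappa\delta$. The proposition then gives $R_\varepsilon R_\varepsilon^*z\ge c_1\delta/2$ on $\{z\ge(1-\kappa)\delta\}$, and on this set (4.4) yields

$$z\le\delta+C_1\varepsilon^\theta-\frac{c_1\delta}{2\beta}.$$

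Taking the essential supremum, we find that $\delta\le2\beta C_1\varepsilon^\theta/c_1$.

*Case* (b). The function $v=u+M\chi_{\omega_c}$ vanishes outside $\omega_c$ and satisfies $v\le C_1$. By (3.5),

$$w\le R_\tau w+\tau R_\tau v\quad\text{for all }\tau>0. \tag{4.5}$$

We first show that $\delta_c=|z|_{L^\infty(\omega_c)}$ equals $\delta$. The function $f=(w-\delta_c)^+$ vanishes on $\omega_c$, and (4.5) implies $w-\delta_c\le R_\tau f+\tau R_\tau v$. Testing with $f$ gives

$$\frac{c_P}{1+c_P\tau}|f|^2\le(R_\tau v,f).$$

As $\tau\to0$, the right-hand side tends to $(v,f)=0$. Hence $f=0$ and $\delta_c=\delta$.

Since $\Omega_c$ is Lipschitz, $\operatorname{meas}(\Omega_c\cap B_r(x))\ge cr^n$ for $x\in\Omega_c$ and $r\le1$. By (3.3) there is $c_0\in(0,1)$ such that, for $\xi\in\omega_c$, the kernel $\bar g_\varepsilon(\xi,\cdot)$ has mass at least $c_0$ on $\Omega_c$, respectively on $\mathbb R\times\Omega_c$. Thus (3.4) gives

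$$R_\varepsilon\chi_{\omega\setminus\omega_c}\le1-c_0\quad\text{on }\omega_c. \tag{4.6}$$

Set

$$\nu=\min(1,-u_a-M)>0,\qquad\rho=\frac{\nu c_0}{2(\nu+C_1)},$$

and take the corresponding $\kappa$ and $c_1$ from Proposition 4.1. Choose $C_2$ with $\kappa C_2\ge C_1$ and $c_1C_2/\beta\ge C_1+1$.

Suppose that $\delta\ge C_2\varepsilon$. Then (4.5) gives $z\le R_\varepsilon z+\kappa\delta$, and the proposition applies. On its set $S$ we have $p/\beta+M\le-1$ by (4.3). Since $u\le\max(u_a,p/\beta)$ in $\omega_c$, it follows that

$$v\le-\nu\chi_{S\cap\omega_c}+C_1\chi_{\omega\setminus S}.$$

On $\omega_c\cap\{z\ge(1-\kappa)\delta\}$, Proposition 4.1 and (4.6) therefore imply

$$R_\varepsilon v\le-\nu(c_0-\rho)+C_1\rho=-\nu c_0/2 .$$

By (4.5), $z\le\delta-\varepsilon\nu c_0/2$ on this set, which contradicts $\delta_c=\delta$. Hence $\delta<C_2\varepsilon$. □

The restriction $n\le5$ was used only to obtain $C_0$ and an upper bound for $y$. No lower bound on the adjoint state was needed.

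To pass from the violation to the error we use convex combinations with a Slater point, a standard device; compare [10].

**COROLLARY 4.1.** *Let Assumption 4.1 hold with $\sigma>0$, and let $\gamma\ge1$.*

(i) *If $\bar\lambda=0$, then*

$$\tfrac12|y_\gamma-y^*|_{X_1}^2\le J(y^*)-V(\gamma)\le C\gamma^{-\theta/2}.$$

(ii) *Fix $C'\ge C_*$ and let $\bar\lambda=C'\gamma^{1-\theta/2}$. Whenever $C'\gamma^{-\theta/2}\le\sigma/2$, we have $y_\gamma\le\psi$ a.e. and*

$$\tfrac12|y_\gamma-y^*|_{X_1}^2\le J(y_\gamma)-J(y^*)\le C\gamma^{-\theta/2}.$$

*Proof.* (i) The first inequality follows from strong convexity of (P$_\gamma$). Let $\delta=C_*\gamma^{-\theta/2}$ and $\tau=2\delta/(\sigma+2\delta)$. By Theorem 4.1 and (3.2), $(1-\tau)y_\gamma+\tau\hat y$ is feasible for (P). Since $J$ is convex and nonnegative, $J(y^*)\le V(\gamma)+\tau J(\hat y)$.

(ii) Theorem 4.1 with $s=C'\gamma^{-\theta/2}$ gives feasibility. Strong convexity of (P) then gives the first inequality. With $\tau=2s/\sigma$, the penalty vanishes at $(1-\tau)y^*+\tau\hat y\le\psi-s$. Hence $J(y_\gamma)\le J(y^*)+\tau J(\hat y)$. □

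*Remark* 4.1. If the multiplier has low regularity, the shift must depend on $\gamma$. Indeed, in the setting of Theorem 2.1, suppose that $y_\gamma\le\psi$ along a sequence $\gamma\to\infty$ for a fixed $\bar\lambda\in L^2(\omega)$. Then $0\le\lambda_\gamma\le\bar\lambda^+$ along this sequence, and hence $\lambda^*\in L^2(\omega)$.

## 5. Lower bounds and the model for the value functional

In this section $a=I$, $U=L^2(\omega)$, $\bar\lambda=0$, and $\beta>0$ is arbitrary. Set

$$\mathcal E(\gamma)=\min\Big\{|u_\gamma-u^*|^2,\ J(y^*)-V(\gamma),\ |(y_\gamma-\psi)^+|_{L^\infty}\Big\}.$$

**THEOREM 5.1.**

(i) *For the heat equation on any bounded domain, $n\ge1$, there are $y_d\in L^\infty(\omega)$ and a Lipschitz bound $\psi$, with $\psi=1$ near $\partial\omega$ and $\psi_t-\Delta\psi\in L^\infty(\omega)$, such that*

$$\mathcal E(\gamma)\ge c\gamma^{-1/2}\quad\text{for all }\gamma\ge1 .$$

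(ii) *For the Poisson equation on $\Omega=(0,1)^n$, $n\ge2$, with $\psi=0$, there are $y_d\in C^\infty(\bar\Omega)$ and a sequence $\gamma_j\to\infty$ such that*

$$\mathcal E(\gamma_j)\ge c\gamma_j^{-1/2}(\log\gamma_j)^{-8}.$$

By section 3, such data satisfy Assumption 2.1 with $\theta=1$. For $n\le5$ they also satisfy Assumption 4.1(a) with $\theta=1$.

The two proofs share a reduction. In both examples the multiplier will satisfy

$$\langle\lambda^*,v-y^*\rangle\le C|(v-\psi)^+|_{L^\infty}\quad\text{for }v\in X_1. \tag{5.1}$$

Let $e=y_\gamma-y^*$. Since $(\lambda_\gamma,e)\ge0$, (2.5) and (5.1) give $|e|_{X_1}^2\le C|(y_\gamma-\psi)^+|_{L^\infty}$. Strong convexity gives $|e|_{X_1}^2\le2(J(y^*)-V(\gamma))$, and invertibility of $A$ gives $|e|_{X_1}\le C|u_\gamma-u^*|$. Thus $\mathcal E(\gamma)\ge c|e|_{X_1}^2$. By (2.5) and (2.8),

$$|e|_{X_1}|v|_{X_1}\ge\langle\lambda^*,v\rangle-C\gamma^{1/4}|v|\quad\text{for }v\in X_1. \tag{5.2}$$

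It remains to construct the data and to choose $v$.

### 5.1. The heat equation

*Proof of* (i). Fix $t_0\in(0,T)$ and a nonzero $\phi\in C_c^\infty(\Omega)$ with $\phi\ge0$. Let $\vartheta$ have compact support in $(0,T)$, be smooth away from $t_0$, and equal $|t-t_0|$ near $t_0$. Let $\varsigma\in C_c^\infty(\omega)$ satisfy $0\le\varsigma\le1$ and $\varsigma=1$ on $\{t_0\}\times\operatorname{supp}\phi$. Define

$$y^*=\vartheta\phi,\qquad\psi=y^*+1-\varsigma,\qquad y_d=y^*+\beta(\vartheta\Delta^2\phi-\vartheta''\phi),$$

where $\vartheta''$ is the classical derivative for $t\ne t_0$.

The control $u^*=\vartheta'\phi-\vartheta\Delta\phi$ jumps by $2\phi$ at $t_0$. Since $X_1\subset C([0,T];L^2(\Omega))$, integration by parts in (2.2) gives

$$\langle\lambda^*,v\rangle=2\beta\int_\Omega v(t_0,x)\phi(x)\,dx .$$

We have $y^*\le\psi$, with equality on $\{t_0\}\times\operatorname{supp}\phi$. Hence (5.1) holds. It implies (2.3), so $y^*$ is indeed the solution of (P).

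For small $r$, the function $v=(1-|t-t_0|/r)^+\phi$ satisfies

$$\langle\lambda^*,v\rangle=2\beta\int_\Omega\phi^2,\qquad|v|\le Cr^{1/2},\qquad|v|_{X_1}\le Cr^{-1/2}.$$

With $r=c'\gamma^{-1/2}$ and $c'$ small, (5.2) yields $|e|_{X_1}\ge c\gamma^{-1/4}$. □

### 5.2. The Poisson equation with smooth data

*Proof of* (ii). We place the multiplier on a sequence of very small circles. Write $x=(x',x'')$ with $x'\in(0,1)^2$, let $\Delta'$ be the Laplacian in $x'$, and set

$$\phi(x'')=\prod_{i=3}^n\sin\pi x_i,\qquad\nu=(n-2)\pi^2,\qquad L=\beta(\Delta'-\nu)^2+1 .$$

*Step* 1: *one circle.* For $0<r<\varrho<1$, let $w$ and $q$ be the radial solutions in $|x'|>r$ of

$$\Delta'w=q+\nu w,\qquad\Delta'q=\nu q-w/\beta,$$

with $w=w'=q=0$ and $q'=1/r$ at $|x'|=r$. Extend both by zero to $B_r$. Then $w\in C^2$, and the normal derivative of $q$ jumps by $1/r$. Hence $Lw=\beta\mu_r$, where $\mu_r$ is the uniform measure of mass $2\pi$ on $\partial B_r$.

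Put $l(s)=\log(s/r)$ and $\|f\|=\sup_{r<s\le\varrho}|f(s)|/l(s)$. A radial function with vanishing Cauchy data at $r$ satisfies

$$f(s)=\int_r^s\tau\log(s/\tau)\,\Delta'f(\tau)\,d\tau, \tag{5.3}$$

and therefore $\|f\|\le\frac{\varrho^2}4\|\Delta'f\|$. Apply this to $w$ and to $q-l$. The finite number $Y=\|w\|+\|q-l\|$ then satisfies

$$Y\le\frac{\varrho^2}4\Big(1+\nu+\frac1\beta\Big)(1+Y).$$

Thus $(1+\nu)Y\le1$ whenever $\varrho\le\varrho_0$, with $\varrho_0<1$ independent of $r$. It follows that $0\le\Delta'w\le2l$ on $(r,\varrho]$. By (5.3) and $\|w\|\le1$,

$$0\le w\le\log(1/r),\qquad0\le\Delta'w\le2\log(1/r)\quad\text{in }B_\varrho. \tag{5.4}$$

*Step* 2: *superposition.* Choose disjoint discs $B_{\varrho_j}(x_j')$, $\varrho_j\le\varrho_0$, inside a compact subset of $(0,1)^2$. Choose nonnegative $\varsigma_j\in C_c^\infty(B_{\varrho_j}(x_j'))$ equal to one on $B_{\varrho_j/2}(x_j')$. For $r<\varrho_j/4$, let $w_{j,r}$ and $\mu_{j,r}$ be the objects of Step 1, centered at $x_j'$. Then

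$$L(\varsigma_jw_{j,r})=\beta\mu_{j,r}+f_{j,r},$$

where $f_{j,r}$ is supported in $\operatorname{supp}\nabla\varsigma_j$. This set is a compact subset of the annulus $\varrho_j/4<|x'-x_j'|<\varrho_j$, in which $Lw_{j,r}=0$. By (5.4) and interior elliptic estimates, $f_{j,r}$ is smooth and

$$|f_{j,r}|_{C^j}+|\varsigma_jw_{j,r}|_{H^2}\le C_j\log(1/r),$$

with $C_j$ independent of $r$. Choose $r_j<\varrho_j/4$ so small that $l_j=\log(1/r_j)\ge2^j(1+C_j)$, and define

$$W=\sum_jl_j^{-2}\varsigma_jw_{j,r_j},\qquad F=\sum_jl_j^{-2}f_{j,r_j},\qquad\mu=\beta\sum_jl_j^{-2}\mu_{j,r_j}.$$

Then $W\ge0$ is a compactly supported $H^2$ function, $F\in C_c^\infty((0,1)^2)$, and $\mu$ is a finite nonnegative measure. Moreover $LW=\mu+F$ and $\int W\,d\mu=0$.

*Step* 3: *optimality.* Set $y^*=-W\phi\le0$ and $y_d=-F\phi\in C^\infty(\bar\Omega)$. For $v\in X_1=H^2(\Omega)\cap H_0^1(\Omega)$ put $\bar v=\int v\phi\,dx''$, with $\bar v=v$ if $n=2$. Then $\bar v\in H^2((0,1)^2)$ is continuous, and $\int\Delta v\,\phi\,dx''=(\Delta'-\nu)\bar v$. Hence (2.2) becomes

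$$\langle\lambda^*,v\rangle=\int\Big((W-F)\bar v+\beta\,(\Delta'-\nu)W\,(\Delta'-\nu)\bar v\Big)dx'=\int\bar v\,d\mu .$$

This gives (5.1), and therefore $y^*$ solves (P).

*Step* 4: *the lower bound.* Take $0\le h\in C_c^\infty(B_2)$ with $h=1$ on $\bar B_1$, and let $v_j=h((x'-x_j')/r_j)\phi$. Then

$$\langle\lambda^*,v_j\rangle\ge c\,l_j^{-2},\qquad|v_j|\le Cr_j,\qquad|v_j|_{X_1}\le C/r_j .$$

Define $\gamma_j$ by $\gamma_j^{1/4}=c'/(r_jl_j^2)$ with $c'$ small. Then $\gamma_j\to\infty$, and $l_j\le\log\gamma_j$ for large $j$. For these $j$, (5.2) yields

$$|y_{\gamma_j}-y^*|_{X_1}\ge c\,r_jl_j^{-2}\ge c\,\gamma_j^{-1/4}(\log\gamma_j)^{-4}.\qquad\square$$

*Remark* 5.1. The parameter update in [9] is safeguarded by the model $m(\gamma)=C_1-C_2(D+\gamma)^{-r}$ for $V$. A heuristic argument there suggests $r=1$. Theorems 2.1 and 5.1 show that, for the class $\theta=1$, the largest exponent for which $J(y^*)-V(\gamma)=O(\gamma^{-r})$ always holds is $r=1/2$. Individual problems may converge faster.
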